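# Sharp slowdown bounds for Gibbs averaging of nonreversible Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be an ergodic transition matrix on a finite set, and let $G$ be the Gibbs kernel of a partition into at most $k$ blocks. Choi and Wang proved that, for reversible $P$, passing to $GPG$ never increases the weighted Frobenius distance to stationarity. We determine how much can be lost without reversibility. If $P$ has $\ell^2$ relaxation time at most $\tau$, then the largest possible relaxation time of $GPG$ is, up to universal constants,
$$\min\{\tau^2,\ \tau^{3/2}k^{1/2},\ \tau k^{4/3}\}.$$
The worst slowdown factor for $k$ blocks therefore has order $k^{4/3}$. Equivalently, this is the largest factor by which lifting can shorten the relaxation time of a $k$-state chain that need not be lazy or reversible. Multiplying the formula by $\log(1/\varepsilon)$ gives the worst squared-Frobenius mixing time at every tolerance $\varepsilon\le1/k$. We also bound the slowdown by the Tsallis partition objective of the Bregman generator $u^p$. This bound holds with optimal exponents for every $p\ge2$, and it fails for every $1<p<2$.

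## 1 Introduction

Let $P$ be a transition matrix on a finite set $\mathcal X$ that preserves a distribution $\pi$ of full support, and let $\Pi$ be the matrix whose rows all equal $\pi$. A partition of $\mathcal X$ defines a Gibbs kernel $G$, which resamples the current state from $\pi$ within its block. Choi and Wang [7], continuing [6, 8], show that $GPG$ is a Bregman projection of $P$. In particular, after one step it is at least as close to $\Pi$ as $P$ is, whether or not $P$ is reversible. For reversible ergodic $P$ they prove the stronger comparison
$$\|(GPG)^t-\Pi\|_{F,\pi}^2\le\|P^t-\Pi\|_{F,\pi}^2,\qquad t\ge1. \tag{1.1}$$
They then select the partition by minimizing a Bregman divergence $\mathcal D^\pi_\phi(G\|\Pi)$, which is the worst one-step divergence over all baselines $P$.

We ask how far these results extend. When $P$ is not reversible, how much slower than $P$ can $GPG$ be? And does the one-step partition objective control this loss? We measure convergence by the squared Frobenius distance and by the relaxation time
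$$t_{\rm rel}(P):=\min\{t\ge1:\|P^t-\Pi\|_{2\to2,\pi}\le1/2\}.$$

The closest earlier results concern lifting, because $P$ is a lift of its projection chain on the blocks, and that chain converges exactly as $GPG$ does. Diaconis, Holmes and Neal [9] lift the walk on a path with $k$ vertices so that it mixes in order $k$ steps instead of $k^2$. Read in the other direction, this is a slowdown by a factor of order $k$. Chen, Lovász and Pak [5] show that lifting gains at most a square root, up to a logarithm of the least stationary mass, for a notion of mixing time that disregards periodicity. Related bounds are proved in [1], in [13] for lazy reversible chains, and in [10] for reversible diffusions. Hermon and Peres [11] show that lumping can increase the total variation mixing time of a reversible chain by a logarithmic factor. To our knowledge, the largest gain from lifting a general $k$-state chain has not been determined. We show that it exceeds the classical factor $k$ by exactly $k^{1/3}$.

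Several of our tools have precedents. We pass from approximate eigenfunctions to decay by a discrete form of the resolvent argument of Wei [15], applied to a rotated version of Chatterjee's spectral gap [4]. The mean distance between two independent copies is the potential used for regular branching programs in [3]. The exponent $1/3$ in our estimate for acyclic sets was suggested by the threshold for the coin problem in [2]. Rounding complex phases to almost cyclic partitions underlies the Cheeger inequalities of [12, 14]. Our baselines are assembled from walks in the block graph, in the spirit of [5].

Write
$$R(\tau,k):=\min\{\tau^2,\ \tau^{3/2}k^{1/2},\ \tau k^{4/3}\}.$$
We prove the following, with universal constants $c,C>0$.

- **An upper bound in terms of the number of blocks.** If $t_{\rm rel}(P)\le\tau$ and there are at most $k$ blocks, then $t_{\rm rel}(GPG)\le CR(\tau,k)$. The first term of $R$ is the familiar square-root barrier. The other two are new.

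- **Matching examples for all parameters.** For all integers $\tau\ge1$ and $k\ge2$, we construct a baseline with uniform $\pi$ and $\|P^\tau-\Pi\|_{F,\pi}^2\le1/4$, and a partition into at most $k$ blocks, such that
$$\|(GPG)^t-\Pi\|_{F,\pi}^2\ge e^{-Ct/R(\tau,k)}\qquad\text{for all }t\ge1.$$

- **A sharp bound in terms of the partition objective.** If $t_{\rm rel}(P)\le\tau$ and $p\ge2$, then
$$t_{\rm rel}(GPG)\le C\tau^{1+1/p}\bigl(1+\mathcal D^\pi_{u^p}(G\|\Pi)\bigr)^{1/p}.$$
One family of examples attains this bound, up to a constant, for all $p\ge2$ at once. For $1<p<2$, the objective can be arbitrarily small while the relaxation time has order $\tau^2$.

Table 1 lists the regimes.

| Baseline time | Worst relaxation time of $GPG$ | Slowdown factor |
|---|---|---|
| $\tau\le k$ | $\tau^2$ | $\tau$ |
| $k\le\tau\le k^{5/3}$ | $\tau^{3/2}k^{1/2}$ | $(\tau k)^{1/2}$ |
| $\tau\ge k^{5/3}$ | $\tau k^{4/3}$ | $k^{4/3}$ |

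*Table 1. Worst-case orders over all baselines and all partitions into at most $k$ blocks.*

In the extremal examples, averaging creates a nearly periodic chain with unequal block masses. Balancing the masses, or making the baseline lazy before averaging, reduces the slowdown to $O(k)$. The order of the worst Frobenius mixing time is determined for tolerances $\varepsilon\le1/k$. At constant tolerance our bounds in general differ by a factor $\log k$.

Section 2 fixes notation and reduces the upper bounds to a statement about one approximate eigenfunction. Section 3 treats the partition objective, and Section 4 proves the bound $\tau k^{4/3}$. Section 5 contains the constructions.

## 2 Preliminaries

The letters $c$ and $C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. We write $[\![a,b]\!]$ for the set of integers from $a$ to $b$. In the expression $2\pi$, the symbol $\pi$ is the usual constant, and $\mathbf e(s):=\exp(2\pi\mathrm is)$. Functions may be complex valued.

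### 2.1 Gibbs kernels and convergence times

Let $\mathcal O_1,\dots,\mathcal O_k$ be nonempty blocks partitioning $\mathcal X$, with masses $\overline\pi(i):=\pi(\mathcal O_i)$. The Gibbs kernel is $G(x,y):=\pi(y)/\overline\pi(i)$ for $x,y\in\mathcal O_i$, and it vanishes between different blocks. The projection chain is
$$\overline P(i,j):=\frac1{\overline\pi(i)}\sum_{x\in\mathcal O_i,\ y\in\mathcal O_j}\pi(x)P(x,y).$$
It preserves $\overline\pi$. For $p>1$, the partition objective of [7, Proposition 5.2] is
$$\mathcal D^\pi_{u^p}(G\|\Pi)=\sum_{x,y}\pi(x)\pi(y)\Bigl(\frac{G(x,y)}{\pi(y)}\Bigr)^p-1=\sum_{i=1}^k\overline\pi(i)^{2-p}-1. \tag{2.1}$$
This is $p-1$ times the Tsallis entropy of $\overline\pi$ of order $2-p$.

We write $\|\cdot\|_{2\to2,\pi}$ and $\|\cdot\|_{F,\pi}$ for the operator and Hilbert–Schmidt norms on $\ell^2(\pi)$. Stationary kernels are contractions, so both norms of $P^t-\Pi$ are nonincreasing in $t$. As in [7], put
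$$t_{F,\pi}(P,\varepsilon):=\min\{t\ge0:\|P^t-\Pi\|_{F,\pi}^2\le\varepsilon\}.$$
We assume $|\mathcal X|\ge2$, so that $t_{\rm rel}(P)\le t_{F,\pi}(P,1/4)$.

The kernel $GPG$ acts as $\overline P$ on block-constant functions and vanishes on their orthogonal complement. The two kernels therefore have the same nonzero eigenvalues, and the same distances to stationarity in both norms at positive times. Since $GPG-\Pi$ has rank less than $k$, every eigenvalue $\lambda\ne1$ of $\overline P$ satisfies, for $t\ge1$,
$$|\lambda|^{2t}\le\|(GPG)^t-\Pi\|_{2\to2,\pi}^2\le\|(GPG)^t-\Pi\|_{F,\pi}^2\le k\,4^{-\lfloor t/t_{\rm rel}(GPG)\rfloor}. \tag{2.2}$$

### 2.2 Test functions on the blocks

Until the end of Section 4, fix an integer $\tau\ge t_{\rm rel}(P)$ and a partition with exactly $k\ge2$ blocks. A single block gives $GPG=\Pi$, for which our upper bounds are trivial.

Put $K:=\overline P$ and $\mu:=\overline\pi$, and let $x,y$ now denote block labels. Norms and variances of functions refer to $\mu$. The pair $(Y_0,Y_1)$ has law $\mu(x)K(x,y)$, and $\mathbb E_x$ denotes expectation given $Y_0=x$. A function of two labels under an expectation is evaluated at $(Y_0,Y_1)$.

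The baseline enters the upper bounds only through the next statement.

**Proposition 2.1.** *Let $g$ be a function on the block labels, and let $|\omega|=1$.*

*(a) $\operatorname{Var}(g)\le\tau^2\,\mathbb E|g(Y_1)-\omega g(Y_0)|^2$.*

*(b) If $|g|\le1$, then $\operatorname{Var}(g)\le2\tau\,\mathbb E|g(Y_1)-\omega g(Y_0)|$.*

*(c) If $g$ is real, then $\operatorname{Var}(g)\le2\tau k\,\mathbb E(g(Y_1)-g(Y_0))^2$.*

*Proof.* Regard $g$ as a function on $\mathcal X$, let $(X_t)$ be a stationary $P$-chain, and put $Z:=g(X_\tau)-\omega^\tau g(X_0)$. Since $|\langle P^\tau g,g\rangle_\pi|\le|\mu(g)|^2+\frac12\operatorname{Var}(g)$, we have $\mathbb E|Z|^2\ge\operatorname{Var}(g)$. Also, $Z$ is a telescoping sum of $\tau$ terms, and the modulus of each has the law of $|g(Y_1)-\omega g(Y_0)|$. Minkowski's inequality gives (a). If $|g|\le1$, then $|Z|^2\le2|Z|$, which gives (b).

For (c), write $g=\min g+\sum_id_i\mathbf 1_{S_i}$, with $d_i>0$ and fewer than $k$ nested sets $S_i$. By Cauchy–Schwarz and (b),
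$$\operatorname{Var}(g)\le k\sum_id_i^2\operatorname{Var}(\mathbf 1_{S_i})\le2\tau k\,\mathbb E\sum_id_i^2\,|\mathbf 1_{S_i}(Y_1)-\mathbf 1_{S_i}(Y_0)|.$$
The last sum is at most $(g(Y_1)-g(Y_0))^2$, because the sets are nested. ∎

### 2.3 Approximate eigenfunctions

Define
$$\delta:=\min\{\|Kf-\omega f\|:\ |\omega|=1,\ \mu(f)=0,\ \|f\|=1\},$$
and fix a minimizing pair $(f,\omega)$. Then $\delta\le2$, and
$$\mathbb E|f(Y_1)-\omega f(Y_0)|^2=2\operatorname{Re}\langle\omega f-Kf,\omega f\rangle\le2\delta. \tag{2.3}$$
Proposition 2.1(a) gives
$$1/\delta\le2\tau^2. \tag{2.4}$$

**Proposition 2.2 (From the resolvent to relaxation).** *We have $t_{\rm rel}(GPG)\le7/\delta$.*

*Proof.* Let $(g_s)_{s\in\mathbb Z}$ be a finitely supported sequence of mean-zero functions. Apply the definition of $\delta$ to $\sum_sz^sg_s$ with $\omega=\bar z$, and integrate over $|z|=1$. Parseval's identity yields
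$$\delta^2\sum_s\|g_s\|^2\le\sum_s\|g_{s+1}-Kg_s\|^2.$$
Given $h$ with mean zero and norm one, take $g_s:=(n-|s-n|)K^sh$ for $0\le s\le2n$, and $g_s:=0$ otherwise. The right side is at most $2n$. The terms with $s\le n$ show that the left side is at least $\delta^2n^3\|K^nh\|^2/3$. Hence $\|K^nh\|\le\sqrt6/(\delta n)$. Take $n=\lceil5/\delta\rceil\le7/\delta$. ∎

The main work concerns the case
$$\delta\le10^{-5}/(\tau k). \tag{2.5}$$

**Proposition 2.3.** *Assume (2.5). Then $\bigl\||f|-1\bigr\|\le1/100$. Moreover, if $|g|\le1$, $\|g-f\|\le1/2$ and $|\omega'|=1$, then*
$$\mathbb E|g(Y_1)-\omega'g(Y_0)|\ge\frac1{8\tau}. \tag{2.6}$$

*Proof.* By Proposition 2.1(c) and (2.3), $\operatorname{Var}(|f|)\le4\tau k\delta$. Since $\mu(|f|)\le1$,
$$\bigl\||f|-1\bigr\|^2=2-2\mu(|f|)\le2\operatorname{Var}(|f|)\le8\tau k\delta\le10^{-4}.$$
The function $g$ has standard deviation at least $1/2$, so (2.6) follows from Proposition 2.1(b). ∎

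## 3 Slowdown and the power partition objective

A random transition increases both the variance of a martingale and the mean distance between two independent copies of it. The two increases weight the block masses differently. Interpolating between them produces the objective (2.1).

**Theorem 3.1 (Bound by the partition objective).** *There is a universal constant $C$ such that, if $t_{\rm rel}(P)\le\tau$, then for every partition and every $p\ge2$,*
$$t_{\rm rel}(GPG)\le C\,\tau^{1+1/p}\bigl(1+\mathcal D^\pi_{u^p}(G\|\Pi)\bigr)^{1/p}. \tag{3.1}$$

*Proof.* Put $S:=\sum_x\mu(x)^{2-p}$. By Proposition 2.2, it suffices to bound $1/\delta$. Jensen's inequality gives $S\ge k^{p-1}$. If (2.5) fails, then (2.4) gives
$$1/\delta\le10^5\tau\min\{\tau,k\}\le10^5\tau^{1+1/p}k^{1-1/p}\le10^5\tau^{1+1/p}S^{1/p}.$$

Now assume (2.5). The map $z\mapsto z/\max\{1,|z|\}$ is $1$-Lipschitz and commutes with rotations. Applying (2.6) to $g=f/\max\{1,|f|\}$ therefore gives $\mathbb E|f(Y_1)-\omega f(Y_0)|\ge1/(8\tau)$. Let
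$$\gamma(x):=\mathbb E_x|f(Y_1)-Kf(x)|.$$
The triangle inequality and (2.3) yield
$$\sum_x\mu(x)\gamma(x)\ge\frac1{8\tau}-\delta\ge\frac1{10\tau},\qquad\sum_x\mu(x)\gamma(x)^2\le2\delta. \tag{3.2}$$

Let $(Y_0',Y_1')$ be an independent copy of $(Y_0,Y_1)$. Given $Y_0=x$ and $Y_0'=x'$, the mean of $|f(Y_1)-f(Y_1')|$ is at least $|Kf(x)-Kf(x')|$. When $x=x'$, averaging over $Y_1'$ alone improves this bound from $0$ to $\gamma(x)$. Consequently,
$$\mathbb E|f(Y_1)-f(Y_1')|\ge\mathbb E|f(Y_0)-f(Y_0')|-2\delta+\sum_x\mu(x)^2\gamma(x).$$
The two expectations agree by stationarity, so
$$\sum_x\mu(x)^2\gamma(x)\le2\delta. \tag{3.3}$$

Finally, apply Hölder's inequality to the factorization
$$\mu\gamma=(\mu^2\gamma)^{\frac{p-1}{p+1}}\,(\mu\gamma^2)^{\frac1{p+1}}\,(\mu^{2-p})^{\frac1{p+1}}.$$
By (3.2) and (3.3), $1/(10\tau)\le(2\delta)^{p/(p+1)}S^{1/(p+1)}$. That is, $1/\delta\le2(10\tau)^{1+1/p}S^{1/p}$. ∎

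**Corollary 3.2.** *If $t_{\rm rel}(P)\le\tau$ and the partition has $k$ blocks, then*
$$t_{\rm rel}(GPG)\le C\tau^{3/2}k^{1/2}\qquad\text{and}\qquad t_{\rm rel}(GPG)\le\frac{C\tau}{\min_i\overline\pi(i)}.$$

*Proof.* In (3.1), take $p=2$ for the first bound and let $p\to\infty$ for the second. ∎

The second bound applies to the greedy partition of [7, Algorithm 2], which always adds the next state to a lightest block. Its block masses differ by at most $\max_x\pi(x)$. If $\max_x\pi(x)\le1/(2k)$, they are all at least $1/(2k)$, and the slowdown is $O(k)$ for every ergodic baseline.

**Remark 3.3 (Laziness).** Let $h$ be real with mean zero. By Proposition 2.1(a) and (c),
$$\bigl\|\tfrac12(I+K)h\bigr\|^2\le\|h\|^2-\tfrac14\mathbb E(h(Y_1)-h(Y_0))^2\le\Bigl(1-\frac1{8\tau\min\{\tau,k\}}\Bigr)\|h\|^2.$$
Hence $G\frac{I+P}2G$ has relaxation time at most $C\tau\min\{\tau,k\}$ for every $k$-block partition.

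## 4 Slowdown and the number of blocks

We now prove a bound that is linear in $\tau$ and independent of the block masses. We approximate $\omega$ by a root of unity of order $q$. A cycle along which the phase of $f$ stays close to a suitable lattice must then visit at least $q$ states. A random shift of the lattice has fewer than $q$ states near it with probability at least $1/2$. This lets us round the phase so that its small increments matter only on an acyclic set.

### 4.1 Increments on an acyclic set

**Proposition 4.1.** *Let $U$ be a set of block labels, $\mathcal E\subseteq U\times U$, and $u:U\to\mathbb R$. Let $\xi$ be a real function of pairs that vanishes outside $\mathcal E$ and satisfies $|\xi|\le1$. Put*
$$J:=\{x\in U:|u(x)|\le6\},\qquad J_0:=\{x\in U:|u(x)|\le3\},$$
$$\kappa(x):=\mathbb E_x\xi^2+|\mathbb E_x\xi|+\mathbb P_x\bigl((x,Y_1)\notin\mathcal E\bigr).$$
*Suppose that $J$ contains no directed cycle of $\mathcal E$, loops included. Suppose also that, for some $n\ge\max\{1,|J|\}$ and some real $\eta$ with $|\eta|\le1/n$,*
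$$u(y)-u(x)=\xi(x,y)+\eta\qquad\text{whenever }(x,y)\in\mathcal E\text{ and }x\in J.$$
*Then*
$$\sum_{x\in J_0}\mu(x)\,\mathbb E_x\bigl[|\xi+\eta|\mathbf 1_{\mathcal E}\bigr]\le20\,n^{1/3}\sum_{x\in J}\mu(x)\kappa(x).$$

*Proof.* We may assume $J_0\ne\emptyset$. List $J$ as $x_1,x_2,\dots$ so that every edge of $\mathcal E$ within $J$ increases the index. Let $K_J$ be the restriction of $K\mathbf 1_{\mathcal E}$ to $J\times J$. This matrix is nilpotent.

*A stopped walk.* Define $\nu$ on $J$ recursively by $\nu(y):=\mu(y)$ for $y\in J_0$ and $\nu(y):=(\nu K_J)(y)$ otherwise. Induction and $\mu K=\mu$ give $\nu K_J\le\nu\le\mu$. Thus $\sigma:=\nu-\nu K_J$ is nonnegative and supported on $J_0$. Moreover $\nu=\sum_{j\ge0}\sigma K_J^j$, so $\beta:=\sigma(J)>0$.

Run the $K$-chain from the initial law $\sigma/\beta$. Stop it after its first step that is not in $\mathcal E$ or that leaves $J$. The walk takes at most one step from each $x\in J$, and it does so with probability $v(x):=\nu(x)/\beta$. Put $\Gamma:=\sum_{x\in J}v(x)\kappa(x)$.

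We claim that $\Gamma\ge1/4$. Let $\Sigma$ be the sum of $\xi$ along the walk. Separating $\Sigma$ into a martingale and its drift gives $\mathbb E|\Sigma|\le\sqrt\Gamma+\Gamma$. A step outside $\mathcal E$ occurs with probability at most $\Gamma$. If none occurs, then $u$ changes by more than $3$ in at most $n$ steps, so $|\Sigma|>2$. Hence $1\le\Gamma+(\sqrt\Gamma+\Gamma)/2$, which proves the claim.

*Two copies of the walk.* Put
$$\Delta:=(\xi+\eta)\mathbf 1_{\mathcal E},\qquad d(x):=|\mathbb E_x\Delta|,\qquad\gamma(x):=\mathbb E_x|\Delta-\mathbb E_x\Delta|.$$
With sums taken over $J$,
$$\sum vd\le\Gamma+1\le5\Gamma,\qquad\sum v\gamma^2\le2\Gamma+2\le10\Gamma. \tag{4.1}$$
Let $Z_l$ be the initial value of $u$ plus the sum of $\Delta$ over the steps taken from $x_1,\dots,x_l$. Then $|Z_l|\le8$. The starting point and the steps from $x_1,\dots,x_{l-1}$ determine whether the walk takes a step from $x_l$. If it does, then $Z_{l-1}=u(x_l)$.

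Let $Z'$ be an independent copy of $Z$, and condition on this information for both walks. If both take a step from $x_l$, then $Z_{l-1}=Z'_{l-1}$, and the conditional mean of $|Z_l-Z_l'|$ is at least $\gamma(x_l)$. If exactly one does, that mean is at least $|Z_{l-1}-Z_{l-1}'|-d(x_l)$. If neither does, nothing changes. Therefore
$$\mathbb E|Z_l-Z_l'|\ge\mathbb E|Z_{l-1}-Z_{l-1}'|-2v(x_l)d(x_l)+v(x_l)^2\gamma(x_l).$$
Summing over $l$ gives $\sum v^2\gamma\le16+10\Gamma\le74\Gamma$. By Hölder's inequality, (4.1), and $\Gamma\ge1/4$,
$$\sum v\gamma\le n^{1/3}\Bigl(\sum v^2\gamma\Bigr)^{1/3}\Bigl(\sum v\gamma^2\Bigr)^{1/3}\le(740\,n\Gamma^2)^{1/3}\le15\,n^{1/3}\Gamma.$$
Thus $\sum_xv(x)\mathbb E_x|\Delta|\le20\,n^{1/3}\Gamma$. Multiply by $\beta$, and use $\nu=\mu$ on $J_0$ and $\nu\le\mu$ on $J$. ∎

### 4.2 Rounding the phase

**Theorem 4.2 (Bound by the number of blocks).** *If $t_{\rm rel}(P)\le\tau$ and the partition has at most $k$ blocks, then*
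$$t_{\rm rel}(GPG)\le C\,R(\tau,k).$$

*Proof.* Since $R$ is nondecreasing in $k$, we may take $k$ to be the exact number of blocks. The first two terms of $R$ are covered by (2.4), Proposition 2.2 and Corollary 3.2. It remains to prove $1/\delta\le C\tau k^{4/3}$, and we may assume (2.5). Write $f=|f|\,\mathbf e(\vartheta)$ and $\omega=\mathbf e(\theta)$, with $\vartheta$ and $\theta$ real.

*Step 1: removing small moduli.* The values of $|f|$ cut $(1/4,1/2)$ into at most $k+1$ open intervals. Let $d_i$ be their lengths, and let $p_i$ be the probability that $|f(Y_0)|$ and $|f(Y_1)|$ lie on opposite sides of the $i$th interval. By (2.3), $\sum d_i^2p_i\le2\delta$. By Cauchy–Schwarz, $\sum d_i^2\ge1/(32k)$. So some $p_i$ is at most $64k\delta$.

Let $U$ be the set on which $|f|$ lies above that interval. Then $|f|\ge1/4$ on $U$, and
$$\mathbb P\bigl(\mathbf 1_U(Y_0)\ne\mathbf 1_U(Y_1)\bigr)\le64k\delta,\qquad\mu(U^c)\le4\cdot10^{-4}. \tag{4.2}$$
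The second bound follows from Proposition 2.3.

*Step 2: phase increments.* For $x\in U$ and any $y$, let $\alpha(x,y)\in[-1/2,1/2)$ be congruent to $\vartheta(y)-\vartheta(x)-\theta$ modulo $1$. Put $\zeta:=f(y)/(\omega f(x))-1$, so that $1+\zeta=|1+\zeta|\,\mathbf e(\alpha)$. Then
$$|\alpha|\le C|\zeta|,\qquad|2\pi\alpha-\operatorname{Im}\zeta|\le C|\zeta|^2.$$
For $|\zeta|\le1/2$ these bounds come from the series for $\log(1+\zeta)$, and otherwise from $|\alpha|\le1/2$. Also, $|\zeta|\le4|f(y)-\omega f(x)|$ and $|\mathbb E_x\zeta|\le4|Kf(x)-\omega f(x)|$. Hence
$$\sum_{x\in U}\mu(x)\bigl(\mathbb E_x\alpha^2+|\mathbb E_x\alpha|\bigr)\le C\delta. \tag{4.3}$$

*Step 3: rational approximation.* Put $M:=2400$. Dirichlet's approximation theorem gives coprime integers $a,q$ with $1\le q\le Mk$ and $|\theta-a/q|\le1/(Mkq)$. Define
$$n:=\min\{q,k\},\qquad w:=\frac1{M\max\{q,k\}},\qquad\eta:=\frac{\theta-a/q}w,\qquad Q:=100q.$$
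These satisfy
$$|\eta|\le1/n,\qquad k\le1/w\le M^2k,\qquad8w<\frac1{2Q},\qquad12wQk=\frac n2. \tag{4.4}$$
Let $\mathcal E:=\{(x,y)\in U\times U:|\alpha(x,y)|\le w\}$ and $\xi:=\alpha\mathbf 1_{\mathcal E}/w$, and define $\kappa$ as in Proposition 4.1. For $x\in U$, both $\mathbf 1_{\mathcal E^c}$ and $|\alpha|\mathbf 1_{\mathcal E^c}/w$ are at most $\alpha^2/w^2+\mathbf 1_{\{y\notin U\}}$. So (4.2) and (4.3) give
$$\sum_{x\in U}\mu(x)\kappa(x)\le C\delta/w^2. \tag{4.5}$$

*Step 4: a random lattice.* Let $b$ be uniform on $[0,1)$, and consider the lattice $b+Q^{-1}\mathbb Z$. For $x\in U$, let $w\,u(x)$ be $\vartheta(x)$ minus a nearest lattice point. Define $J$ and $J_0$ from $u$ as in Proposition 4.1. Each $x\in U$ belongs to $J$ with probability $12wQ$. By (4.4) and Markov's inequality, the event $B:=\{|J|<n\}$ has probability at least $1/2$.

For $(x,y)\in\mathcal E$ we have
$$\vartheta(y)\equiv\vartheta(x)+a/q+w(\xi+\eta)\pmod1,\qquad|\xi+\eta|\le2.$$
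The lattice is invariant under translation by $a/q$, and $8w<1/(2Q)$. So, if $x\in J$, then $u(y)=u(x)+\xi+\eta$, and the nearest lattice point advances by $a/q$ modulo $1$. A directed cycle of $\mathcal E$ in $J$ therefore has length divisible by $q$, and a simple one has at least $q$ vertices. On $B$ there is no such cycle, and Proposition 4.1 applies.

*Step 5: the test function.* Let $\psi:\mathbb R\to\mathbb R$ be the continuous function that fixes each lattice point, has slope $1/(2wQ)$ within distance $w$ of the lattice, and has slope $0$ elsewhere. It commutes with translation by $1/Q$ and satisfies $|\psi(s)-s|\le1/(2Q)$. At each fixed point, its slope has mean $1$ over $b$.

Put $g:=\mathbf 1_U\,\mathbf e(\psi(\vartheta))$. By Proposition 2.3 and (4.2),
$$\|g-f\|\le\frac{2\pi}{200}+\frac2{100}+\frac1{100}<\frac12.$$
So (2.6) shows that, for every $b$,
$$V_b:=\mathbb E|g(Y_1)-\mathbf e(a/q)g(Y_0)|\ge\frac1{8\tau}.$$
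For $x,y\in U$,
$$|g(y)-\mathbf e(a/q)g(x)|\le2\pi\,\bigl|\psi(\vartheta(x)+\alpha+w\eta)-\psi(\vartheta(x))\bigr|. \tag{4.6}$$

We bound the mean of $V_b\mathbf 1_B$ over $b$. Transitions within $U^c$ contribute nothing, and three kinds remain.

- Transitions between $U$ and $U^c$ contribute at most $64k\delta$.
- If $x,y\in U$ and $|\alpha|>w$, the mean over $b$ of the right side of (4.6) is $2\pi|\alpha+w\eta|\le C\alpha^2/w$. By (4.3), these transitions contribute at most $C\delta/w$.
- If $(x,y)\in\mathcal E$, the right side of (4.6) vanishes unless $x\in J_0$, and it is at most $C|\xi+\eta|/Q$. On $B$, Proposition 4.1 bounds the total by $Cn^{1/3}Q^{-1}\sum_{x\in J}\mu(x)\kappa(x)$. Since $\kappa$ does not depend on $b$, (4.5) bounds its mean by
$$Cn^{1/3}Q^{-1}\cdot12wQ\cdot\delta/w^2\le Cn^{1/3}\delta/w.$$

Altogether, $1/(16\tau)\le Cn^{1/3}\delta/w\le Ck^{4/3}\delta$. ∎

## 5 Matching examples

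### 5.1 Baselines built from closed walks

Let $\mathcal W$ be a finite indexed family of closed walks in a directed graph, all starting and ending at a vertex $o$. Write $\ell(W)$ for the length of $W$ and $W_i$ for its vertex at time $i$. Define
$$\mathcal X:=\{(W,i):W\in\mathcal W,\ 0\le i<\ell(W)\}.$$
The baseline $P$ moves from $(W,i)$ to $(W,i+1)$. From the last position of a walk it moves to $(W',0)$, with $W'$ uniform in $\mathcal W$. This matrix is doubly stochastic, so we take $\pi$ uniform.

Partition $\mathcal X$ according to the vertex $W_i$. Then $\overline\pi(x)$ is proportional to the number of visits to $x$ in $\mathcal W$, and $\overline P(x,y)$ is the fraction of those visits that are followed by $y$.

**Proposition 5.1.** *There is a universal positive integer $C_0$ with the following property. Let $T\ge20$ and $T\le T_0\le2T$ be integers. If the length of a uniform element of $\mathcal W$ is uniform on $[\![T_0,T_0+T-1]\!]$, then $t_{F,\pi}(P,1/4)\le C_0T$.*

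*Proof.* Let $\bar\ell\in[T,3T]$ be the mean length. Let $\varrho(j)$ be the probability that $j$ is a partial sum of a sequence of independent lengths, counting the empty sum. For $t>6T$,
$$\frac{P^t((W,i),(W',i'))}{\pi(W',i')}=\bar\ell\,\varrho(t-d),\qquad d:=\ell(W)-i+i'\in[\![1,6T]\!].$$
Any $T$ consecutive integers contain at most one partial sum. Conditioning on the last summand therefore gives $\varrho(j)\le1/T$ for $j\ge1$.

For a lower bound, represent the lengths as $T_0+\lfloor TV_i\rfloor$, with $V_i$ independent and uniform on $[0,1)$. For $m\in[\![2T,8T]\!]$, the eleventh partial sum gives
$$\varrho(11T_0+m)\ge\frac1T\,\mathbb P\Bigl(m-T<\sum_{i=1}^{10}\lfloor TV_i\rfloor\le m\Bigr)\ge\frac1T\,\mathbb P\Bigl(\frac mT-\frac12\le\sum_{i=1}^{10}V_i\le\frac mT\Bigr)\ge\frac cT.$$
The second inequality uses $T\ge20$. The third holds because the density of $V_1+\dots+V_{10}$ is continuous and positive on $[3/2,8]$.

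At time $t_0:=11T_0+8T\le30T$, we thus have $c\Pi\le P^{t_0}\le3\Pi$ entrywise. It follows that $\|P^{t_0}-\Pi\|_{F,\pi}\le2$ and $\|P^{t_0}-\Pi\|_{2\to2,\pi}\le1-c$. Hence $\|P^{jt_0}-\Pi\|_{F,\pi}\le2(1-c)^{j-1}$ for every $j\ge1$. ∎

### 5.2 A cycle with detours

The block graph will be a long directed cycle with detours, each having order $L^3$ vertices. The baseline crosses a detour at one of two constant speeds, and so gains or loses $L$ time steps. After averaging, the speed is redrawn at every step, and the gain or loss is only of order one. The averaged chain is therefore much slower to forget its position on the cycle.

**Proposition 5.2.** *Let $L,s,r$ be positive integers with $s$ odd and $r\ge300L^2$, and put $q:=sL(4L^2+1)$. There are a doubly stochastic $P$ and a partition with the following properties.*

*(a) $t_{F,\pi}(P,1/4)\le C_0rq$.*

*(b) There are at most $2q$ blocks, each of mass at least $L/(12rq)$.*

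*(c) $\overline P$ has an eigenvalue $\lambda\ne1$ with $|\lambda|\ge\exp\bigl(-1700/(rq^2L)\bigr)$.*

*Proof.* Put
$$q_0:=L(4L^2+1),\qquad h:=2L^2+L,\qquad H:=2L^2(L+1).$$
Then $h+1<q_0$, $H<q_0$, $H/L=h+L$ and $H/(L+1)=h-L$.

*The graph.* Divide a directed cycle of length $q$ into $s$ stages of length $q_0$, and let $o$ be the start of the first stage. Within a stage, call the vertices $v_0,\dots,v_{q_0}$, where $v_{q_0}$ is the start of the next stage. Give each stage $H$ further vertices $z_0,\dots,z_{H-1}$. There are fewer than $2q$ vertices in total.

Table 2 defines four kinds of pass through a stage. In the last two, the indices continue for as long as they are below $H$.

| Pass | Change to the route $v_0,v_1,\dots,v_{q_0}$ | Length |
|---|---|---|
| plain | none | $q_0$ |
| short | omit $v_1$ | $q_0-1$ |
| slow, offset $i\in[\![0,L-1]\!]$ | replace $v_1,\dots,v_h$ by $z_i,z_{i+L},z_{i+2L},\dots$ | $q_0+L$ |
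| fast, offset $i\in[\![0,L]\!]$ | replace $v_1,\dots,v_h$ by $z_i,z_{i+(L+1)},z_{i+2(L+1)},\dots$ | $q_0-L$ |

*Table 2. Passes through one stage.*

*The walks.* Write $q=(2A+1)L$, so that $A=2sL^2+(s-1)/2$. The family $\mathcal W$ has one walk for each choice of
$$j\in[\![r+1,2r]\!],\quad a\in[\![-A,A]\!],\quad b\in[\![0,L-1]\!],\quad d\in[\![0,L(L+1)-1]\!].$$
This walk makes $j$ laps from $o$, and hence $js$ passes. Its first $|a|$ passes are slow with offset $d\bmod L$ if $a>0$, and fast with offset $d\bmod(L+1)$ if $a<0$. The next $b$ passes are short, and the rest are plain. Since $|a|+b\le4sL^2$, all laps after the first $4L^2$ are plain.

The length of the walk is $jq+aL-b$. As $(a,b)$ varies, $aL-b$ takes each value in $[\![-AL-L+1,AL]\!]$ once, and this interval has $q$ elements. The lengths are therefore uniform on $T:=rq$ consecutive integers, the least of which lies in $[T,2T]$. Proposition 5.1 gives (a).

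*The block masses.* Each walk visits every cycle vertex at least $r/2\ge L/4$ times. At least half of the values of $a$ satisfy $|a|\ge sL^2$, and the corresponding walks take each detour at least $L^2$ times. For at least a fraction $1/(L+1)$ of the values of $d$, these passes visit a prescribed vertex $z_i$. So every vertex is visited on average at least $L/4$ times per walk. The mean length is at most $3rq$, which proves (b).

*The projection chain.* By the symmetry $a\leftrightarrow-a$, each stage has equally many slow and fast passes, and their offsets are uniform. The visits to each $z_i$ thus come from slow and fast passes in the ratio $1/L:1/(L+1)$. Consequently, $\overline P$ increases the index by $L$ with probability $(L+1)/(2L+1)$, and by $L+1$ otherwise. It moves to $v_{h+1}$ when the new index is at least $H$. The increments are independent, with mean $H/h\ge L$ and variance at most $1/4$. The only other random choices occur at the vertices $v_0$.

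Suppose that the projection chain enters a detour. Let $\nu$ be the number of vertices $z_i$ that it visits, and let $\Sigma$ be the sum of its $\nu$ increments. The entry index lies in $[\![0,L]\!]$, so $|\nu-h|\le L$ and $|\Sigma-H|\le L$. In particular $\nu\le4L^2$. Wald's second identity gives
$$\mathbb E(\Sigma-\nu H/h)^2\le\mathbb E\nu/4\le L^2.$$
Hence $(H/h)^2\,\mathbb E(\nu-h)^2\le(2L)^2$, and so
$$\mathbb E(\nu-h)^2\le4. \tag{5.1}$$
The length of this pass is $q_0+\nu-h$.

Let $\Theta$ be the return time of $\overline P$ to $o$. It is a sum of $s$ independent pass lengths, and $|\Theta-q|\le sL\le q/5$. The expected number of nonplain passes in a lap of $\overline P$ equals their number per lap in $\mathcal W$. This is at most $4sL^2/r\le q/(rL)$. Bounding the variance of each pass by its second moment about $q_0$, and using (5.1), we obtain
$$\operatorname{Var}(\Theta)\le\frac{4q}{rL}.$$

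*The eigenvalue.* Put $\bar q:=\mathbb E\Theta\ge4q/5$ and $D:=\Theta/\bar q-1$. Then $\mathbb ED=0$, $|D|\le1/2$ and $\mathbb ED^2\le7/(rqL)$. For complex $\zeta$ with $|\zeta|\le1$, Taylor's formula gives
$$\bigl|\mathbb Ee^{(2\pi\mathrm i+\zeta)D}-1\bigr|\le\tfrac12(2\pi+1)^2e^{1/2}\,\mathbb ED^2\le\frac{308}{rqL},\qquad|1-e^{-\zeta}|\ge\frac{|\zeta|}4.$$
Let $\rho:=1300/(rqL)$, which is less than $1$. By Rouché's theorem on the circle $|\zeta|=\rho$, the equation $\mathbb Ee^{(2\pi\mathrm i+\zeta)D}=e^{-\zeta}$ has a solution with $|\zeta|<\rho$. For this solution, put
$$\lambda:=\exp\bigl(-(2\pi\mathrm i+\zeta)/\bar q\bigr).$$
Then $\mathbb E\lambda^{-\Theta}=1$ and $|\lambda|\ge e^{-\rho/\bar q}\ge\exp(-1700/(rq^2L))$. Also $\lambda\ne1$, since $0<|2\pi\mathrm i+\zeta|/\bar q<2\pi$.

Let $T_o\ge0$ be the hitting time of $o$ under $\overline P$, which is bounded, and put $F(x):=\mathbb E_x\lambda^{-T_o}$. The Markov property gives $\overline PF=\lambda F$ away from $o$. At $o$, we have $F(o)=1$ and $\overline PF(o)=\lambda\,\mathbb E\lambda^{-\Theta}=\lambda$. This proves (c). ∎

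### 5.3 Sharpness of the upper bounds

**Theorem 5.3 (Lower bound for all parameters).** *For all integers $\tau\ge1$ and $k\ge2$, there are a doubly stochastic $P$ with $t_{F,\pi}(P,1/4)\le\tau$ and a partition into at most $k$ blocks such that $GPG$ has an eigenvalue $\lambda\ne1$ with*
$$|\lambda|\ge e^{-C/R(\tau,k)}.$$

*Proof.* Put $\tau':=\tau/C_0$ and $k':=\min\{k,\tau'/300\}$.

If $k'<10$, then $R(\tau,k)\le\tau\min\{\tau,k^{4/3}\}\le C\tau$. In this case, take the symmetric two-state chain with second eigenvalue $2^{-1/\tau}$, together with the singleton partition.

If $k'\ge10$, let
$$L:=\Bigl\lfloor\min\Bigl\{\Bigl(\frac{k'}{10}\Bigr)^{1/3},\Bigl(\frac{\tau'}{300k'}\Bigr)^{1/2}\Bigr\}\Bigr\rfloor\ge1.$$
Then $L(4L^2+1)\le k'/2$. Let $s$ be the largest odd integer for which $q:=sL(4L^2+1)\le k'/2$, so that $q\ge k'/6$. Finally, put $r:=\lfloor\tau'/q\rfloor$. Then $r\ge300L^2$ and $\tau'/2\le rq\le\tau'$.

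Proposition 5.2 gives a baseline with $t_{F,\pi}(P,1/4)\le\tau$ and at most $k$ blocks. Its eigenvalue bound involves
$$rq^2L\ge c\,\tau k'L\ge c\,\tau\min\{(k')^{4/3},(\tau k')^{1/2}\}.$$
If $k'=k$, the last expression is at least $cR(\tau,k)$. Otherwise $k'\ge c\tau$, and $\tau k'L\ge c\tau^2\ge cR(\tau,k)$. ∎

**Corollary 5.4 (Worst-case convergence times).** *Let $\tau\ge1$ and $k\ge2$ be integers. Take suprema over all finite state spaces, all partitions into at most $k$ blocks, and all baselines with $t_{\rm rel}(P)\le\tau$. Then*
$$\sup t_{\rm rel}(GPG)\asymp R(\tau,k),$$
*and, for $0<\varepsilon\le1/2$,*
$$c\,R(\tau,k)\log\frac1\varepsilon\le\sup t_{F,\pi}(GPG,\varepsilon)\le C\,R(\tau,k)\log\frac k\varepsilon. \tag{5.2}$$
*The two sides of (5.2) have the same order when $\varepsilon\le1/k$. The same statements hold under the stronger constraint $t_{F,\pi}(P,1/4)\le\tau$. Moreover, over all ergodic baselines and all partitions into at most $k$ blocks,*
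$$\sup\frac{t_{\rm rel}(GPG)}{t_{\rm rel}(P)}\asymp k^{4/3}.$$

*Proof.* Combine Theorems 4.2 and 5.3 with (2.2). For the last lower bound, take $\tau\ge k^{5/3}$. ∎

In particular, without reversibility, the worst ratio $t_{F,\pi}(GPG,1/4)/t_{F,\pi}(P,1/4)$ lies between $ck^{4/3}$ and $Ck^{4/3}\log k$. With reversibility, (1.1) bounds it by $1$.

**Corollary 5.5 (Sharpness for the partition objective).** *In Proposition 5.2, take $r=300L^2$ and put $\tau:=C_0rq$. Then $t_{\rm rel}(P)\le\tau$ and, simultaneously for all $p\ge2$,*
$$t_{\rm rel}(GPG)\ge c\,\tau^{1+1/p}\bigl(1+\mathcal D^\pi_{u^p}(G\|\Pi)\bigr)^{1/p}.$$
*Hence neither exponent in (3.1) can be lowered while the other is kept fixed.*

*Proof.* Let $S:=1+\mathcal D^\pi_{u^p}(G\|\Pi)$. By Proposition 5.2(b), $S\le2q(3600qL)^{p-2}$. Since $\tau=300C_0qL^2$, this gives $(\tau S)^{1/p}\le CqL$. By Proposition 5.2(c) and (2.2),
$$t_{\rm rel}(GPG)\ge c\,rq^2L\ge c\,\tau qL\ge c\,\tau(\tau S)^{1/p}.$$
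There are at least $q$ blocks, so both $\tau$ and $S$ tend to infinity with $q$. ∎

### 5.4 Powers below two

In [7], the value $p=2$ separates the objectives that favor balanced block masses from those that favor imbalanced ones. It is also the exact threshold for Theorem 3.1. The example below places many copies of a folded cycle, as in [9], around a heavy central block.

**Proposition 5.6.** *Let $T\ge20$ and $m\ge1$ be integers, and put $d:=\lfloor T/2\rfloor$. There are a doubly stochastic $P$ with $t_{F,\pi}(P,1/4)\le C_0T$ and a partition into $1+(m+1)d$ blocks such that $\overline P$ is reversible and has at least $m$ eigenvalues in $[1-3/d^2,1)$, counted with multiplicity. The mass of one block can be made arbitrarily close to $1$.*

*Proof.* Attach to $o$ a collection of $m+1$ otherwise disjoint paths of length $d$. For each path and each $\ell\in[\![T,2T-1]\!]$, include in $\mathcal W$ the walk that goes to the end of the path, stays there for $\ell-2d$ steps, and returns. For each $\ell$, also include $N$ walks that stay at $o$ for $\ell$ steps. Proposition 5.1 applies, and $\overline\pi(o)\to1$ as $N\to\infty$.

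Every edge is traversed equally often in both directions, so the irreducible chain $\overline P$ is reversible. Let $f_j$ equal the distance to $o$ on the $j$th path, and $0$ elsewhere. Along a walk on that path, the squared increments of $f_j$ sum to $2d$, and its squared values sum to at least $d^3/3$. Hence
$$\langle f_j,(I-\overline P)f_j\rangle_{\overline\pi}\le3d^{-2}\|f_j\|_{\overline\pi}^2.$$
For $i\ne j$, both $\langle f_i,f_j\rangle_{\overline\pi}$ and $\langle f_i,\overline Pf_j\rangle_{\overline\pi}$ vanish. By the min–max principle, $\overline P$ has at least $m+1$ eigenvalues in $[1-3/d^2,1]$. Exactly one of them equals $1$. ∎

For $1<p<2$, the objective (2.1) tends to $0$ as $\overline\pi(o)\to1$, while $t_{\rm rel}(GPG)\ge cT^2$. Thus (3.1) fails for each such $p$, even if the constant is allowed to depend on $p$. The relative entropy objective, which is the Shannon entropy of $\overline\pi$, also tends to $0$ in this example.

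**Remark 5.7 (Constant tolerance).** Suppose that $20C_0\le\tau\le\sqrt k$, and take $T=\lfloor\tau/C_0\rfloor$ and $m=\lfloor k/\tau\rfloor$ in Proposition 5.6. There are then at most $k$ blocks, and
$$\|(GPG)^t-\Pi\|_{F,\pi}^2\ge m(1-3/d^2)^{2t},\qquad m\ge\sqrt k/2.$$
In this range, the upper bound in (5.2) is therefore attained up to a constant for every $\varepsilon\le1/2$. We do not know whether its factor $\log k$ is needed at constant tolerance when $\tau\ge k$.
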